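# The Worst-Case Price of Deterministic Policies for Switched Linear Systems with Markov Decision Process Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear system whose modes are the states of a Markov decision process (MDP) may be stabilized by a randomized stationary policy although no deterministic stationary policy stabilizes it. We determine how large this advantage can be. In state dimension $n$, the worst ratio between the best deterministic and the best randomized mean-square growth rates is of order $\sqrt n$, over all finite numbers of modes and actions. For $n\ge2$ it lies between $2\sqrt{n-1}$ and $\min\{n,7.5\sqrt n\}$. If every action has a single successor, the worst ratio is exactly $1+2\sqrt{n-2}$ for $n\ge4$. If self-transitions are also excluded, it is exactly $2\sqrt{n-1}$ for $n\ge2$. For the $p$-th moment with fixed $p>0$, the worst ratio is of order $n^{\max\{1/2,\,p/4\}}$.

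**Index Terms:** switched systems, Markov decision processes, randomized policies, Lovász local lemma.

## I. Introduction

Markov jump linear systems [3] model plants whose dynamics change at random. Often a supervisor can influence these changes without dictating them. Wu, Cubuktepe, Djeumou, Xu and Topcu [1], building on [2], describe this situation by letting a Markov decision process (MDP) generate the modes. They call the model an MDP-JLS and synthesize stationary policies that stabilize it.

Unlike the usual MDP objectives, stability can require randomization. In a planar example in [1], the best deterministic policy has mean-square growth rate $1.04$, while a randomized policy reaches $0.90$. Deterministic policies are simpler to implement and verify, so it is natural to ask how much can be lost by insisting on one. Equivalently, what stability margin must a randomized policy have to guarantee that a deterministic stabilizing policy exists?

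Rounding a policy against its quadratic Lyapunov function loses at most a factor $n$, the dimension of the continuous state. We show that the correct order is $\sqrt n$. The improvement depends on a feature of the model of [1]: actions affect the dynamics only through the next mode. If actions select the matrices directly, the factor $n$ cannot be improved.

**Related work.** For $n=1$ the problem is a risk-sensitive MDP [4], or a spectral radius minimization with independent rows [5], [6], and deterministic policies are optimal. For $n\ge2$, we know of no quantitative comparison beyond the example in [1], [2]. Reference [7] compares deterministic and random switching for maximal growth, and [8] studies stabilization by switching that observes the continuous state.

Our proofs use the link between the local lemma and lattice gases, due to Shearer [9] and Scott and Sokal [10], together with a criterion of Gruber–Kunz type [11]. Our selection lemma is a weighted relative of the acyclic systems of representatives in [12]. The exact constants come from a matrix version of the Heilmann–Lieb induction for matching polynomials [13]. The associated algorithm is a form of cycle popping [14], [15]. The extension to other moments uses Lewis's change of coordinates [16].

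**Contributions.** All policies below are stationary and observe only the current mode.

- For every MDP-JLS, some deterministic policy has mean-square rate within a factor $7.5\sqrt n$ of the best randomized rate. The order $\sqrt n$ is optimal.
- For MDPs with deterministic transitions and $n\ge4$, we find the exact worst-case factor and give a rounding algorithm.
- We find the order of the worst-case factor for every fixed moment.

Sections II and III introduce the model and the problem. Section IV proves the general upper bound, and Section V gives the exact constants. Section VI treats other moments, Section VII gives two examples, and Section VIII concludes.

## II. Preliminaries

*Notations:* $A'$, $\rho(A)$, $\|A\|$ and $\|A\|_F$ denote the transpose, spectral radius, spectral norm and Frobenius norm. The semidefinite order is $\preceq$. Inequalities between vectors are entrywise. The standard basis is $e_1,\dots,e_n$, and $\mathbf 1$ is the all-ones vector.

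### A. Systems and Policies

**Definition 1.** An MDP-JLS of dimension $n$ has modes $S=\{1,\dots,N\}$, matrices $A_i\in\mathbb R^{n\times n}$, nonempty finite action sets $\Sigma_i$, and probability distributions $T(i,\sigma,\cdot)$ on $S$ for $\sigma\in\Sigma_i$. The state obeys
$$x(k+1)=A_{s_k}x(k),$$
and under action $\sigma$ the next mode has law $T(s_k,\sigma,\cdot)$.

The system has *deterministic transitions* if $T$ takes only the values $0$ and $1$. It has *no self-transitions* if $T(i,\sigma,i)=0$ for all $i$ and $\sigma$.

**Definition 2.** A policy $\pi$ assigns a distribution $\pi(i,\cdot)$ on $\Sigma_i$ to each mode. It induces the transition matrix $P_{ij}=\sum_\sigma\pi(i,\sigma)T(i,\sigma,j)$. A deterministic policy $f$ uses one action $f_i$ in each mode $i$.

### B. Walks

A *walk* of length $|w|=k\ge0$ is any sequence $w=i_0i_1\dots i_k$ of modes. An *arc* is a walk of length one. Put
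$$A_w=A_{i_{k-1}}\cdots A_{i_0},\qquad P(w)=P_{i_0i_1}\cdots P_{i_{k-1}i_k}.$$
If $w_2$ starts where $w_1$ ends, $w_1\cdot w_2$ is their concatenation. A *cycle* is a closed walk of positive length with no other repeated mode, taken up to rotation. For $U\subseteq S$, the set $U-w$ is $U$ with the modes of $w$ removed.

For $j\in U$, let $\Gamma(U,j)$ be the set of *exit paths*. These are the walks of distinct modes that start at $j$, end outside $U$, and have all other modes in $U$. We use the following decomposition twice.

**(D)** Prepending $j$ to a path in $\Gamma(U-j,l)$, where $l\in U-j$, gives either a cycle through $j$ in $U$ or a path in $\Gamma(U,j)$. Each such cycle or path of length at least two arises exactly once.

### C. Growth Rates

For $p>0$, the $p$-th moment growth rate of a policy is
$$\rho_p(\pi)=\lim_{k\to\infty}\Big(\sum_{|w|=k}P(w)\|A_w\|^p\Big)^{1/k}.$$
The limit exists by submultiplicativity. We write $\rho(\pi)=\rho_2(\pi)$. This is the spectral radius of the positive operator
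$$\mathcal L_\pi(V)_i=A_i'\Big(\sum_jP_{ij}V_j\Big)A_i,$$
and it is the quantity $\rho(\mathcal A)$ of [1]. The closed loop is mean-square stable from every initial mode and state if and only if $\rho(\pi)<1$ [3]. If $\mathcal L_\pi(V)_i\preceq rV_i$ and $V_i\succ0$ for all $i$, then iteration gives $\rho(\pi)\le r$.

## III. Problem Formulation

**Problem 1** (Mean-square price of determinism). Find the least $\kappa_n$ such that $\min_f\rho(f)\le\kappa_n\rho(\pi)$ for every MDP-JLS of dimension $n$ and every policy $\pi$. The minimum is over deterministic policies.

**Problem 2** (Other moments). Find the corresponding constant $\kappa_{n,p}$ for $\rho_p$.

Thus a policy with $\rho(\pi)<1/\kappa_n$ guarantees a deterministic stabilizing policy. Rescaling the matrices shows that no larger threshold does so.

## IV. Deterministic Policies for General MDPs

We first extract weights on walks from the randomized policy. These weights bound the rate of each deterministic policy through a nonnegative $N\times N$ matrix. We then select actions for which this matrix has small spectral radius.

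### A. Weights from a Lyapunov Function

Fix $\pi$ and $r>\rho(\pi)$. The tuple $V=\sum_{k\ge0}r^{-k}\mathcal L_\pi^k(I,\dots,I)$ is positive definite and satisfies $\mathcal L_\pi(V)_i\preceq rV_i$. For a walk $w$ from $i$ to $j$, let
$$C_w=r^{-|w|/2}\,V_j^{1/2}A_wV_i^{-1/2}.$$
Then $C_{w_1\cdot w_2}=C_{w_2}C_{w_1}$, and
$$\sum_jP_{ij}C_{ij}'C_{ij}\preceq I\qquad\text{for all }i.\tag{1}$$

**Lemma 1.** $\kappa_n\le n$.

*Proof.* Let $W_{i\sigma}=\sum_jT(i,\sigma,j)C_{ij}'C_{ij}$. By (1), the mean of $\operatorname{tr}W_{i\sigma}$ under $\pi(i,\cdot)$ is at most $n$. Choose $f_i$ with $\operatorname{tr}W_{if_i}\le n$. Then $W_{if_i}\preceq nI$, that is, $\mathcal L_f(V)_i\preceq nrV_i$. Let $r$ decrease to $\rho(\pi)$. ∎

The stronger bound uses only the following properties.

**Definition 3.** Nonnegative functions $\phi,\nu$ on walks are *$(p,r,d)$-weights* for $\pi$, where $p,r,d>0$, if the following hold for all modes and walks:

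- **(W1)** $\sum_jP_{ij}\phi(ij)\le d$.
- **(W2)** $\sum_lP_{jl}\phi(ijl)\le\phi(ij)$.
- **(W3)** $\phi(w_1\cdot w_2)\le\nu(w_1)\phi(w_2)$ and $P_{ij}\nu(ij)\le1$.
- **(W4)** $\phi(w)\ge\nu(w)\ge c_0r^{-|w|}\|A_w\|^p$ for a constant $c_0>0$.

By (1), $\phi(w)=\|C_w\|_F^2$ and $\nu(w)=\|C_w\|^2$ are $(2,r,n)$-weights.

### B. Reduction to a Nonnegative Matrix

Given $(p,r,d)$-weights, define
$$h_{ij}(\sigma,\tau)=T(i,\sigma,j)\sum_lT(j,\tau,l)\,\phi(ijl),\qquad H_f=\big[h_{ij}(f_i,f_j)\big]_{i,j\in S}.\tag{2}$$

**Lemma 2.** Every deterministic policy satisfies $\rho_p(f)\le r\sqrt{\rho(H_f)}$.

*Proof.* Write $P^f_{ij}=T(i,f_i,j)$ and $g_{ij}=\sum_lP^f_{jl}\phi(ijl)$, so that $(H_f)_{ij}=P^f_{ij}g_{ij}$. Let $K=\max_{i,j}\phi(ij)$.

By (W3) and (W4), $\phi$ is submultiplicative. Cut a walk $w=i_0\dots i_k$ with $k\ge2$ once at the even positions and once at the odd positions. Together, the two cuts produce every two-step subwalk once, and two single arcs. Hence
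$$\phi(w)^2\le K^2\prod_{t=1}^{k-1}\phi(i_{t-1}i_ti_{t+1}).$$
If some $g_{i_{t-1}i_t}$ with $t<k$ vanishes, then $P^f(w)\phi(w)=0$, and we discard $w$. For the other walks, $P^f(w)\phi(w)\le K\sqrt{X(w)Y(w)}$, where
$$X(w)=P^f_{i_0i_1}\prod_{t=1}^{k-1}\frac{P^f_{i_ti_{t+1}}\phi(i_{t-1}i_ti_{t+1})}{g_{i_{t-1}i_t}},\qquad
Y(w)=P^f_{i_{k-1}i_k}\prod_{t=1}^{k-1}(H_f)_{i_{t-1}i_t}.$$
Summing over $i_k,i_{k-1},\dots$ in turn gives $\sum_wX(w)\le N$ and $\sum_wY(w)\le\mathbf 1'H_f^{k-1}\mathbf 1$. By (W4) and the Cauchy–Schwarz inequality,
$$c_0r^{-k}\sum_{|w|=k}P^f(w)\|A_w\|^p\le K\sqrt{N\,\mathbf 1'H_f^{k-1}\mathbf 1}.$$
Take $k$-th roots and let $k\to\infty$. ∎

### C. A Local Lemma with Random Weights

Given weights $\omega(c)\ge0$ on cycles, define
$$Q(U)=\sum_{\mathcal F}\prod_{c\in\mathcal F}(-\omega(c)),$$
where $\mathcal F$ ranges over all families of disjoint cycles in $U$, including the empty family. For $i\in U$,
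$$Q(U)=Q(U-i)-\sum_{c:\ i\in c\subseteq U}\omega(c)\,Q(U-c).\tag{3}$$
The next lemma adapts the standard inductions of [9], [10] to random weights.

**Lemma 3.** Let $(\xi_i)_{i\in S}$ be independent random variables with finite ranges. Suppose that $\omega(c)$ depends only on $(\xi_i)_{i\in c}$, and that for some $\alpha>1$,
$$\sum_{c\ni i}\alpha^{|c|}E[\omega(c)]\le\alpha-1\qquad\text{for all }i.$$
Then, with positive probability, $Q(U)>0$ for all $U\subseteq S$.

*Proof.* We first show that if $i\in U_1\subseteq U$ and $Q$ is positive on all subsets of $U-i$, then
$$\frac{Q(U_1)}{Q(U_1-i)}\ge\frac{Q(U)}{Q(U-i)}.\tag{4}$$
Use induction on $|U|$. For a cycle $c$ with $i\in c\subseteq U_1$, delete its other modes one at a time from $U_1-i$ and $U-i$. The induction hypothesis gives
$$\frac{Q(U_1-c)}{Q(U_1-i)}\le\frac{Q(U-c)}{Q(U-i)}.$$
Now (4) follows from (3).

Let $D(U)=Q(U)$ if $Q$ is positive on all subsets of $U$, and $D(U)=0$ otherwise. We claim that
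$$D(U)\ge D(U-i)-\sum_{c:\ i\in c\subseteq U}\omega(c)D(U-c).$$
This is clear if $D(U-i)=0$. Otherwise the right side equals $Q(U)$, and if $Q(U)>0$, then (4) gives $D(U)=Q(U)$.

Put $Z(U)=E[D(U)]$. Since $\omega(c)$ and $D(U-c)$ are independent,
$$Z(U)\ge Z(U-i)-\sum_{c:\ i\in c\subseteq U}E[\omega(c)]\,Z(U-c).$$
We prove $Z(U)\ge Z(U-i)/\alpha$ by induction on $|U|$. The induction hypothesis gives $Z(U-c)\le\alpha^{|c|-1}Z(U-i)$, so the right side is at least $(1-\frac{\alpha-1}{\alpha})Z(U-i)$. Therefore $Z(S)\ge\alpha^{-N}>0$. ∎

### D. Selection of the Actions

The action at a mode affects both a row and a column of $H_f$, so results for independent rows do not apply. We separate these two effects by drawing two candidate actions at each mode.

**Lemma 4.** Let $\mu_i$ be probability distributions on finite sets $\Omega_i$, for $i\in S$. Let $h_{ij}:\Omega_i\times\Omega_j\to[0,\infty)$ be any functions with $h_{ii}=0$. Suppose that for some $\beta>0$:

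- **(a)** $\sum_j\sum_\tau\mu_j(\tau)h_{ij}(\sigma,\tau)\le\beta$ for all $i$ and $\sigma\in\Omega_i$.
- **(b)** $\sum_\sigma\mu_i(\sigma)h_{ij}(\sigma,\tau)\le\beta$ for all $i,j$ and $\tau\in\Omega_j$.

Then there are $f_i\in\Omega_i$ such that $H_f=[h_{ij}(f_i,f_j)]$ satisfies $\rho(H_f)<10\beta$.

*Proof.* Rescale so that $\beta=1/10$. Draw $\sigma_i^0,\sigma_i^1\sim\mu_i$, all independently, and write $h^{ab}_{jl}=h_{jl}(\sigma_j^a,\sigma_l^b)$.

A *marking* of a cycle or exit path assigns a pair $(a,b)\in\{0,1\}^2$ to each of its arcs $jl$. We call $a$ the exit mark of $j$ and $b$ the entry mark of $l$. The weight of the marking is the product of the numbers $h^{ab}_{jl}$. A mode is *tied* if it has both marks and they are equal. Let $\omega(c)$ be the total weight of the markings of the cycle $c$ with at most one tied mode.

*Step 1: the cycle weights are small.* Cycles of length one have weight zero. Fix a mode $i_1$, a length $\ell\ge2$, and one of the $(\ell+1)2^\ell$ patterns of marks with at most one tie. We claim that the expected weights of the cycles $i_1i_2\dots i_\ell i_1$ with this pattern sum to at most $\beta^\ell$.

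At least one of $i_\ell$ and $i_1$ is not tied. If $i_\ell$ is not tied, the first argument of the factor $h_{i_\ell i_1}$ occurs in no other factor. Averaging over it bounds this factor by $\beta$, by (b). If $i_1$ is not tied, the same holds for the second argument, by (a).

The factors of the path $i_1\dots i_\ell$ remain. The second argument of its last factor occurs nowhere else in this product. Averaging over that argument and summing over $i_\ell$ gives at most $\beta$, by (a). Repeating this for $i_{\ell-1},\dots,i_2$ proves the claim.

With $\alpha=5/3$ we obtain
$$\sum_{c\ni i}\alpha^{|c|}E[\omega(c)]\le\sum_{\ell\ge2}(\ell+1)3^{-\ell}=\frac7{12}<\alpha-1.$$
By Lemma 3, we can fix a draw for which $Q(U)>0$ for all $U$. Suppose, for a contradiction, that $\rho(H_f)\ge1$ for every $f$ with $f_i\in\{\sigma_i^0,\sigma_i^1\}$.

*Step 2: a common witness of instability.* Put $F_j(v)=\min_a\sum_{l,b}h^{ab}_{jl}v_l$. For $\delta>0$, Brouwer's theorem gives a probability vector $v>0$ and a number $\zeta$ with $F(v)+\delta\mathbf 1=\zeta v$.

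Choose $f_j=\sigma_j^{a_j}$, where $a_j$ attains the minimum. Then $H_fv\le F(v)\le\zeta v$, so $\zeta\ge\rho(H_f)\ge1$. Letting $\delta\to0$ along a subsequence gives a probability vector $v$ with
$$v_j\le\sum_{l,b}h^{ab}_{jl}v_l\qquad\text{for all }j\text{ and both }a\in\{0,1\}.\tag{5}$$

*Step 3: no witness exists.* For an exit path $\gamma$, let $\omega^a(\gamma)$ be the total weight of its markings with first exit mark $a$ and no tied mode. We show by induction on $|U|$ that, for $j\in U$ and both values of $a$,
$$Q(U)\,v_j\le\sum_{\gamma\in\Gamma(U,j)}\omega^a(\gamma)\,Q(U-\gamma)\,v_{\operatorname{end}(\gamma)}.\tag{6}$$

Multiply (5) by $Q(U-j)$. The terms with $l\notin U$ are the one-arc terms of (6). In a term with $l\in U-j$ and entry mark $b$, bound $Q(U-j)v_l$ by the induction hypothesis with exit mark $1-b$. This choice leaves $l$ untied.

By (D), the resulting terms are of two kinds. Some are the remaining terms of (6). The others belong to marked cycles through $j$ in which only $j$ can be tied, and each marked cycle occurs at most once. Hence
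$$Q(U-j)v_j\le v_j\sum_{c:\ j\in c\subseteq U}\omega(c)Q(U-c)+\sum_{\gamma\in\Gamma(U,j)}\omega^a(\gamma)Q(U-\gamma)v_{\operatorname{end}(\gamma)}.$$
By (3), this is (6).

For $U=S$ there are no exit paths. Since $Q(S)>0$, (6) gives $v=0$, a contradiction. ∎

### E. The Upper Bound

**Theorem 1.** If $\pi$ admits $(p,r,d)$-weights, then some deterministic policy satisfies $\rho_p(f)\le7.5\sqrt d\,r$. In particular,
$$\kappa_n\le\min\{n,\ 7.5\sqrt n\}.$$

*Proof.* Define
$$t_i(\sigma)=\sum_jT(i,\sigma,j)\phi(ij),\qquad u_i(\sigma)=T(i,\sigma,i)\nu(ii).$$
By (W1) and (W3), their means under $\pi(i,\cdot)$ are at most $d$ and $1$. By Markov's inequality, the set
$$\Omega_i=\{\sigma\in\Sigma_i:\ t_i(\sigma)/d+u_i(\sigma)/4\le5/2\}$$
has probability at least $1/2$. Let $\mu_i$ be $\pi(i,\cdot)$ conditioned on $\Omega_i$, so that $\mu_i\le2\pi(i,\cdot)$.

Consider the functions (2) on these sets. By (W2),
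$$\sum_j\sum_\tau\mu_j(\tau)h_{ij}(\sigma,\tau)\le2\sum_jT(i,\sigma,j)\sum_lP_{jl}\phi(ijl)\le2t_i(\sigma)\le5d.$$
By (W3),
$$\sum_\sigma\mu_i(\sigma)h_{ij}(\sigma,\tau)\le2P_{ij}\nu(ij)\,t_j(\tau)\le5d.$$
Lemma 4, applied to the off-diagonal entries, gives a policy $f$ for which the off-diagonal part of $H_f$ has spectral radius below $50d$.

For $\sigma\in\Omega_i$, (W3) and the arithmetic–geometric mean inequality give
$$h_{ii}(\sigma,\sigma)\le u_i(\sigma)t_i(\sigma)\le4d\,(5/4)^2=25d/4.$$
Therefore $\rho(H_f)\le50d+25d/4=(7.5)^2d$, and Lemma 2 proves the first assertion.

For the second, use the $(2,r,n)$-weights of Section IV-A, let $r$ decrease to $\rho(\pi)$, and recall Lemma 1. ∎

## V. Exact Constants for Deterministic Transitions

We treat two classes of systems with deterministic transitions together. Set $\epsilon=1$ if self-transitions are allowed and $\epsilon=0$ if they are excluded. Put
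$$\lambda=\epsilon+2\sqrt{n-1-\epsilon}.$$

### A. Policy Synthesis by Resampling

Fix $\pi$ and $r>\rho(\pi)$. Call a cycle $c$ *bad* if $\rho(A_c)^2>(\lambda r)^{|c|}$. Under a deterministic policy, every mode trajectory ends by repeating a cycle. Hence $\rho(f)\le\lambda r$ if $f$ follows no bad cycle.

The algorithm draws $f_i\sim\pi(i,\cdot)$ independently. As long as $f$ follows any bad cycles, it redraws the actions at all modes of those cycles.

**Theorem 2.** Let $n\ge3+\epsilon$. Consider an MDP-JLS with deterministic transitions, and with no self-transitions if $\epsilon=0$. The algorithm returns a deterministic policy with $\rho(f)\le\lambda r$. The expected number of redrawn cycles is less than $5N$.

*Proof.* Let $\theta=(n-1-\epsilon)^{-1/2}$, so that $\theta^2\le1/2$ and $\lambda=\epsilon+2/\theta$. Let $q(U)$ be the probability that the initial draw follows no bad cycle contained in $U$. The cycles followed by a deterministic policy are disjoint. So for $j\in U$,
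$$q(U)=q(U-j)-\sum_{c\text{ bad}:\ j\in c\subseteq U}P(c)\,q(U-c).\tag{7}$$

Put $M(w)=P(w)C_w'C_w$, and read each cycle through $j$ as starting at $j$. A bad cycle has $\|C_c\|^2\ge\rho(C_c)^2>\lambda^{|c|}$. Therefore
$$P(c)\le\lambda^{-|c|}\|M(c)\|\qquad\text{for bad }c.\tag{8}$$

We prove by induction on $|U|$ that $q(U)>0$ and that, for $j\in U$,
$$G(U,j):=\sum_{\gamma\in\Gamma(U,j)}\lambda^{-|\gamma|}\frac{q(U-\gamma)}{q(U)}M(\gamma)\preceq\theta I.$$
The empty set is trivial. For $j\in U$, define
$$R=\sum_{c:\ j\in c\subseteq U,\ |c|\ge2}\lambda^{1-|c|}\frac{q(U-c)}{q(U-j)}M(c),\qquad
X=\sum_{\gamma\in\Gamma(U,j)}\lambda^{1-|\gamma|}\frac{q(U-\gamma)}{q(U-j)}M(\gamma).$$
Write $X=X_1+X_2$, where $X_1=\sum_{l\notin U}M(jl)$ collects the one-arc paths. By (D) and the induction hypothesis,
$$R+X_2=\sum_{l\in U-j}P_{jl}C_{jl}'\,G(U-j,l)\,C_{jl}\preceq\theta\sum_{l\in U-j}M(jl).$$
Since $\theta<1$, (1) gives
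$$M(jj)+X+R/\theta\preceq I.$$

Let $b=\|M(jj)\|$ and $y=\|X\|$. Then $b\le\epsilon$ and $y\le1$. Taking traces gives $\operatorname{tr}R\le\theta(n-b-y)$. By (7) and (8),
$$\lambda\frac{q(U)}{q(U-j)}\ \ge\ \lambda-b-\operatorname{tr}R\ \ge\ \lambda-\epsilon-\theta(n-\epsilon-y)\ =\ \frac1\theta-\theta(1-y).\tag{9}$$
The last expression is at least $1/\theta-\theta>0$, so $q(U)>0$. It is also at least $y/\theta$, since the difference is $(1-y)(1/\theta-\theta)$. As $G(U,j)=X\,q(U-j)/(\lambda q(U))$, we get $G(U,j)\preceq\theta I$. This completes the induction. In particular $q(S)>0$, so the required policy exists.

For the running time we use [15, Theorem 13]. It concerns bad events in independent variables, where any two events that share a variable are disjoint. Let $q_\emptyset>0$ be the probability that no bad event occurs, and $q_c$ the probability that only event $c$ occurs. The theorem states that the expected number of resampled events is $\sum_cq_c/q_\emptyset$.

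Here $q_\emptyset=q(S)$ and $q_c=P(c)q(S-c)$. By (7) and (9),
$$\sum_c\frac{q_c}{q_\emptyset}\le\sum_j\Big(\frac{q(S-j)}{q(S)}-1\Big)\le N\Big(\frac{2+\epsilon\theta}{1-\theta^2}-1\Big)<5N.\qquad∎$$

### B. A Matching Lower Bound

We place the modes on a tree. A deterministic policy must then end in a cycle of length one or two, and we make each such cycle preserve a coordinate of the state.

**Theorem 3.** Let $\epsilon=0$ and $n\ge2$, or let $\epsilon=1$ and $n\ge4$. For every $\kappa\in(0,\lambda)$, there is an MDP-JLS of dimension $n$ with deterministic transitions, and no self-transitions if $\epsilon=0$, such that $\rho(f)\ge1$ for every deterministic $f$ while $\rho(\pi)<1/\kappa$ for some $\pi$.

*Proof.* Let $m=n-1-\epsilon$. The modes are the vertices of the complete rooted $m$-ary tree of depth $L$. Let $\mathcal N(i)$ consist of the neighbors of $i$, together with $i$ if $\epsilon=1$. Mode $i$ has one action leading to each $j\in\mathcal N(i)$.

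*Colors.* We give each arc $ij$ with $j\in\mathcal N(i)$ a color $\chi(ij)\in\{1,\dots,n\}$ such that:

1. The arcs leaving a mode have distinct colors, and so do the arcs entering it.
2. For adjacent $i\ne j$, the colors $\chi(ij)$, $\chi(ji)$ and, if $\epsilon=1$, also $\chi(ii)$ and $\chi(jj)$ are pairwise distinct.

Proceed from the root, whose loop, if present, gets any color. At a non-leaf mode $i$, let $J$ be the set of the $n-\epsilon$ colors not used by its loop. Choose a cyclic permutation $\varsigma$ of $J$. If $i$ has a parent $o$, require $\varsigma(\chi(io))=\chi(oi)$. This is possible by property 2.

Give the $m$ arcs $ij$ to the children distinct colors in $J$, avoiding $\chi(io)$ if $o$ exists. Set $\chi(ji)=\varsigma(\chi(ij))$. If $\epsilon=1$, choose $\chi(jj)$ different from $\chi(ii)$, $\chi(ij)$ and $\chi(ji)$, using $n\ge4$. Both properties hold.

*Heights.* Define vectors $\eta_i\in\mathbb Z^n$ by $\eta_{\rm root}=0$ and, for adjacent $i\ne j$,
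$$\eta_j-\eta_i=2e_{\chi(ij)}-2e_{\chi(ji)}+\big(e_{\chi(jj)}-e_{\chi(ii)}\big),$$
where the bracket is omitted if $\epsilon=0$. The rule is antisymmetric, so it is consistent on a tree. We have
$$\eta_l(\chi(ij))\le\eta_j(\chi(ij))-1\qquad\text{for distinct }j,l\in\mathcal N(i).\tag{10}$$
Indeed, if $j\ne i$, coordinate $\chi(ij)$ of $\eta_j-\eta_i$ equals $2$, while that of $\eta_l-\eta_i$ is at most $1$. If $j=i$, coordinate $\chi(ii)$ of $\eta_l-\eta_i$ equals $-1$.

*Matrices.* For $z>1$, define
$$A_ie_{\chi(ji)}=z^{\eta_i(\chi(ji))-\eta_j(\chi(ij))}\,e_{\chi(ij)}\qquad(j\in\mathcal N(i)),$$
and let $A_i$ vanish on the other basis vectors. Then $A_jA_i$ fixes $e_{\chi(ji)}$. If $\epsilon=1$, then $A_i$ also fixes $e_{\chi(ii)}$. Every deterministic policy follows a cycle of length one or two, so $\rho(f)\ge1$.

*The randomized policy.* Let $\Lambda$ and $\psi>0$ be the Perron eigenvalue and eigenvector defined by $\sum_{j\in\mathcal N(i)}\psi_j=\Lambda\psi_i$. The test vector with entries $m^{-\operatorname{depth}(i)/2}$ shows that
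$$\Lambda\ge\epsilon+2\sqrt m\,\frac{L}{L+1}.$$
Choose $\pi$ and $V$ by
$$P_{ij}=\frac{\psi_j}{\Lambda\psi_i}\quad(j\in\mathcal N(i)),\qquad V_i=\psi_i^{-1}\operatorname{diag}\big(z^{2\eta_i(1)},\dots,z^{2\eta_i(n)}\big).$$
By property 1, $\mathcal L_\pi(V)_i$ is diagonal. By (10), its entry in position $\chi(ji)$ is
$$\frac{z^{2\eta_i(\chi(ji))}}{\Lambda\psi_i}\sum_{l\in\mathcal N(i)}z^{2\eta_l(\chi(ij))-2\eta_j(\chi(ij))}\le\frac{1+nz^{-2}}{\Lambda}\cdot\frac{z^{2\eta_i(\chi(ji))}}{\psi_i}.$$
Its other entries vanish. Thus $\rho(\pi)\le(1+nz^{-2})/\Lambda$, which is below $1/\kappa$ for large $z$ and $L$. ∎

Theorems 1–3 give the following answer to Problem 1.

**Corollary 1.**

1. For general MDPs, $\kappa_1=1$, $\kappa_2=2$, $2\sqrt2\le\kappa_3\le3$, and
$$1+2\sqrt{n-2}\le\kappa_n\le\min\{n,\ 7.5\sqrt n\}\qquad(n\ge4).$$
2. For deterministic transitions, the best constant is $1+2\sqrt{n-2}$ for every $n\ge4$.
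3. For deterministic transitions without self-transitions, it is $2\sqrt{n-1}$ for every $n\ge2$.

The rates $\rho(\pi)$ and $\rho(f)$ are continuous in the matrices and transition probabilities. The lower bounds in part 1 therefore persist when all matrices must be invertible and all transition probabilities must be positive.

## VI. Other Moments

**Theorem 4.** For every $n\ge1$,
$$\sqrt n\le\kappa_{n,p}\le7.5\sqrt n\quad(0<p\le2),\qquad (n/p)^{p/4}\le\kappa_{n,p}\le7.5\,n^{p/4}\quad(p\ge2).$$

*Proof. Upper bounds.* Let $r>\rho_p(\pi)$ and $d=n^{\max\{1,p/2\}}$. By Theorem 1, it suffices to construct $(p,r,d)$-weights.

Let $\mathcal U_i$ be the family of vectors $(r^{-|w|}P(w))^{1/p}A_w'e_m$, indexed by all walks $w$ starting at $i$ and all $m\le n$. Then $\sum_{u\in\mathcal U_i}\|u\|^p<\infty$. Splitting off the first arc gives
$$\mathcal U_i=\{e_1,\dots,e_n\}\ \sqcup\ \bigsqcup_j(P_{ij}/r)^{1/p}A_i'\,\mathcal U_j.\tag{11}$$
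Define
$$V_i(x)=\sum_{u\in\mathcal U_i}|u'x|^p,\qquad V_i^*(y)=\max_{x\ne0}\frac{|y'x|^p}{V_i(x)}.$$
For a walk $w$ from $i$ to $j$, put
$$\phi(w)=r^{-|w|}\sum_{u\in\mathcal U_j}V_i^*(A_w'u),\qquad\nu(w)=r^{-|w|}\max_{x\ne0}\frac{V_j(A_wx)}{V_i(x)}.$$

A maximum of a sum is at most the sum of the maxima, so $\nu\le\phi$. Each $V_i(x)$ lies between two positive multiples of $\|x\|^p$, so (W4) holds.

The inequality $r^{-|w|}V_i^*(A_w'y)\le\nu(w)V_j^*(y)$ gives the first part of (W3). By (11), $(P_{ij}/r)V_j(A_ix)\le V_i(x)$, which is the second part.

Equation (11) also gives $\sum_lP_{jl}\phi(w\cdot jl)\le\phi(w)$. This includes (W2). For $w$ of length zero, it reduces (W1) to
$$\sum_{u\in\mathcal U_i}V_i^*(u)\le d.\tag{12}$$

We recall the standard proof of (12), following [16]. The left side is unchanged if every $u$ is replaced by $Bu$ with $B$ invertible. Choose $B$ of determinant one that minimizes $s=\sum_u\|Bu\|^p$. A minimizer exists because the family contains a basis. After this replacement, drop the zero vectors. The first-order condition is
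$$\sum_u\|u\|^{p-2}uu'=(s/n)I.$$
For a unit vector $x$, the numbers $(u'x)^2/\|u\|^2\in[0,1]$ therefore have mean $1/n$ under the weights $\|u\|^p/s$. Their $p/2$-th powers have mean at least $1/d$. This holds termwise for $p\le2$, and by Jensen's inequality for $p\ge2$. Hence $V_i(x)\ge s/d$ and $V_i^*(u)\le d\|u\|^p/s$, which proves (12).

*Lower bounds.* Take a hub mode with matrix $I$, and leaves $j$ with matrices $y_jy_j'$ for unit vectors $y_j$. The hub may select any leaf, and every leaf returns to the hub. Every deterministic policy has $\rho_p(f)=1$. Selecting leaf $j$ with probability $\mu_j$ gives
$$\rho_p(\pi)^2\le\max_l\sum_j\mu_j|y_j'y_l|^p.$$
For the uniform distribution on the standard basis, the right side is $1/n$.

For $p\ge2$, let $\mu$ approximate the uniform distribution on the sphere. With $g$ a standard Gaussian vector in $\mathbb R^n$, the right side tends to $E|g_1|^p/E\|g\|^p\le(p/n)^{p/2}$. ∎

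## VII. Examples

Two elementary examples show the limits of these bounds.

### A. Action-Dependent Dynamics

Change the model so that there is one mode and action $\sigma\in\{1,\dots,n\}$ applies the matrix $e_\sigma e_\sigma'$. Every deterministic stationary policy has mean-square rate $1$, while the uniform policy has rate $1/n$. The loss is $n$. Theorem 1 therefore depends on the matrices being attached to the modes.

### B. Stability with Probability One

Reference [1] also considers stability with probability one. No finite constant exists for the corresponding growth rate, even in the plane. Take a hub and two leaves as in Section VI, with matrices
$$MI,\qquad M\operatorname{diag}(1,\delta),\qquad M\operatorname{diag}(\delta,1),$$
where $M>1>\delta>0$. From the hub, either deterministic policy gives $\|A_w\|=M^{|w|}$. Under the uniform policy, the law of large numbers gives $\|A_w\|^{1/|w|}\to M\delta^{1/4}$ with probability one. The ratio is unbounded as $\delta\to0$.

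## VIII. Conclusion

For stationary policies in an MDP-JLS of dimension $n$, the largest factor by which randomization can improve the mean-square growth rate is of order $\sqrt n$. We found the exact factor in the plane, and for deterministic transitions when $n\ge4$. We also found its order for every fixed moment.

Two questions remain open. We have not determined the exact value of $\kappa_n$ for general MDPs when $n\ge3$, where the bounds differ by a factor of at most $3.75$. Also, the $7.5\sqrt n$ bound is an existence result, and we do not know a polynomial-time rounding that achieves it for general MDPs.
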